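\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Zv}{\mathcal{Z}_{\mathrm{vis}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Learning Continuous Latent Dynamical Models\\ from Images at Fixed Resolution: A One-Bit Takens Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent dynamical models aim to recover a differential equation from a video, although a camera can output only finitely many images. Zhu, Pan and Li reconcile the two by letting the pixel size tend to zero, and obtain continuous latent states for planar rigid motion. We show that no such limit is needed. For almost every time change of an analytic system of dimension $D$, under mild conditions on its orbits, $2D$ changes of the image determine the state. An encoder with smooth temporal filters then returns latent states that solve the true equation exactly. The scene may be non-rigid, three-dimensional and occluded, and the image may be one binary pixel. Our main theorem shows that the dynamics can be learned even if no change of the image is ever timed. The data are independent clips of $2D+1$ noisy frames, taken at known random times with an arbitrarily large minimum spacing. An explicit estimator recovers the set of continuous-time videos at a polynomial rate, and this set determines the flow up to conjugacy. For equally spaced frames, we prove exact local identifiability of hyperbolic dynamics.
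\end{abstract}

\section{Introduction}

Many physical systems obey differential equations but are observed only through a camera. A common way to model them is to encode the frames into latent states and fit a Neural ODE \citep{chen2018} to the result. This presumes that the frames contain a continuous dynamical system. Yet a digital image takes finitely many values. It stays constant while the state moves, and then it jumps.

\citet{zhu2025} made this conflict precise. They observed that no nontrivial encoding of a binary frame is continuous in the state, and introduced $\delta$-continuity, a Lipschitz property in the limit of vanishing pixel size $\delta$. They proved it for convolutional encoders with Lipschitz filters under planar rigid motion, and left non-rigid and three-dimensional motion open. Their theorem does not address whether the latent states obey an ODE, or whether data identify that ODE. Moreover, a given camera has one resolution and a limited frame rate. Only the amount of data can grow. We therefore ask: \emph{can the continuous dynamics be learned to arbitrary accuracy without improving the camera?}

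We show that it generically can, provided the frame times carry some known jitter. The idea has two parts. First, the value of a pixel is discrete, but the time at which it flips is a real number, and enough such times determine the state. Second, a slow camera cannot time a flip in any one clip, but the correlations between its frames do contain this information. Differentiating the $m$-frame correlation once in each time variable gives a signed measure supported on the tuples of flip times. For $m=2D$ such a tuple selects a single state, and one more frame reads off the video of that state.

The results are as follows.
\begin{itemize}
\item Generically, a clip with $2D$ flips determines the state. Grazing and corner events are allowed, and the number $2D$ is sharp (Theorem~\ref{thm:generic}).
\item At fixed resolution, an encoder with smooth temporal filters produces exact solutions of the true ODE, including for non-rigid and three-dimensional scenes (Theorem~\ref{thm:encoder}).
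\item The main result: polynomially many clips of $2D+1$ noisy, widely spaced frames suffice to learn the dynamics to any accuracy. Each frame may be a single bit (Theorem~\ref{thm:learn} and Corollary~\ref{cor}).
\item Near a hyperbolic system, equally spaced frames at a fixed small spacing determine the flow up to conjugacy (Theorem~\ref{thm:regular}).
\end{itemize}

\subsection{Related works}

\textbf{Theory of latent dynamical models}. \citet{kvalheim2025} study when autoencoders can represent a flow whose data lie on a smooth manifold. \citet{wang2026} identify the parameters of second-order equations from video, using latent states that depend smoothly on the physical state. \citet{pan2026} give identifiability bounds from solution data. In these settings the observations vary continuously, which is the property that quantization removes.

\textbf{Reconstruction from event times}. The delay embedding theorems of \citet{takens1981} and \citet{sauer1991} require smooth observables. The idea of using intervals between events instead is due to \citet{sauer1994}; see also \citet{hegger1997}. The closest earlier theorem is that of \citet{huke2007}, who show that successive return times to a cross-section generically embed the section. Theorem~\ref{thm:generic} uses the same dimension count. It extends their setting to singular, non-transversal switching sets and to non-consecutive events, and perturbs only the speed of the flow. These works, like the theory of event cameras \citep{adam2022}, take the event times as data. In our main theorem they are unobserved.

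\textbf{Random sampling}. The fact that random sampling times can remove aliasing goes back to \citet{shapiro1960} and \citet{masry1978}, who recover power spectra. We apply this principle to correlations of order $2D+1$. To our knowledge, no earlier result learns a general nonlinear flow from finite-valued frames with a fixed minimum spacing.

\section{Learning latent dynamical models from quantized frames}

Let $\cZ\subset\R^n$ be a closed real-analytic submanifold of dimension $D\ge2$, for example $\R^D$, a cylinder or a torus. The state evolves by
\begin{equation}\label{eq:ode}
\dot z=f(z),\qquad z\in\cZ,
\end{equation}
where $f$ is a complete analytic vector field with flow $\varphi_t$. The camera is a map
\[
X:\cZ\to\mathcal A,\qquad \mathcal A\subset[0,1]\text{ finite},
\]
whose level sets are subanalytic. It can be one pixel, or a number that codes the whole image. The \emph{video} of a state $z$ is the step function
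\[
V_z(t)=X(\varphi_tz).
\]
A frame is a possibly noisy reading of $V_z$ at one time. Both $f$ and $X$ are unknown, and $X$ stays fixed throughout.

\citet{zhu2025} list three goals: an encoder whose outputs follow a dynamical system, a model of that system, and a decoder. A change of coordinates in $\cZ$ does not affect the videos. The most that data can identify is therefore the flow up to \emph{conjugacy}, that is, up to a homeomorphism that intertwines the flows and preserves time.

\section{Continuous latent models at fixed resolution}

\subsection{Mathematical formulation}

Let $\Sigma$ be the set of states near which $X$ is not constant. It is closed and subanalytic, and we assume that it is nonempty.

\begin{definition}
A time $t$ is a \emph{contact} of $z$ if $\varphi_tz\in\Sigma$. It is a \emph{flip} if $V_z$ has different one-sided limits at $t$. A point of $\Sigma$ is \emph{clean} if, near it, $\Sigma$ is an analytic hypersurface transversal to $f$ and $X$ takes different values on the two sides. A contact at a clean point is a \emph{clean flip}.
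\end{definition}

By the implicit function theorem, a clean flip persists for nearby states, and its time is an analytic function of the state. The set $\Zv$ of states with at least $2D$ clean flips at positive times is therefore open.

Some genericity is needed, since the camera may ignore an independent subsystem. We start from a complete analytic field $f_0$ with the following properties. Closed orbits are understood to be nonconstant.

\begin{assumption}\label{ass}
(i) No trajectory stays in $\Sigma$ for a time interval of positive length.
(ii) There are at most countably many closed orbits, and the linearized return map of each has $D-1$ distinct eigenvalues.
\end{assumption}

Part (ii) is the counterpart of the hypothesis on periodic points in Takens' theorem. We keep the camera and all the orbits of $f_0$, and perturb only the speed. Let $e_1,e_2,\dots$ enumerate the functions $\cos(\omega\cdot z)$ and $\sin(\omega\cdot z)$ with $\omega\in\mathbb Q^n$, and let $\omega_k$ be the frequency of $e_k$. For $0<\sigma\le1/2$, put
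\begin{equation}\label{eq:change}
f=f_0/a,\qquad a=1+\sigma\sum_{k\ge1}2^{-k}e^{-|\omega_k|^2}\xi_ke_k,
\end{equation}
where the $\xi_k$ are independent and uniform on $[-1,1]$. The function $a$ is entire, takes values in $[1/2,3/2]$ on $\R^n$, and tends to $1$ in every $C^r$ norm as $\sigma\to0$. Assumption~\ref{ass} and the set of clean points are the same for $f$ as for $f_0$.

\subsection{Modeling of motion}

In the model of \citet{zhu2025}, the objects occupy a bounded set $\mathcal S(z)$, and a pixel is on when its square meets $\mathcal S(z)$. Suppose that $\{(z,y):y\in\mathcal S(z)\}$ is subanalytic. The set of states for which the pixel is on is then a proper projection of a subanalytic set, so it is subanalytic. Rigidity plays no role. The same argument covers bounded bodies in $\R^3$ with piecewise analytic boundaries, such as meshes and splines, under analytic deformations. Perspective projection and occlusion are also covered, since ``the first body on this ray has this color'' is expressed by projections and Boolean operations.

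The perturbation \eqref{eq:change} respects the usual mechanical structures. Suppose $f_0$ is a second-order system in $(q,v)$ and the scene depends on $q$. For small $\sigma$, on a given compact set, $f$ is again second order in the coordinates $(q,v/a)$, with the same scene. If $f_0$ is Hamiltonian and $\cZ$ is a regular level $\{\mathsf H=E\}$, then $f$ is generated on $\cZ$ by $(\mathsf H-E)/a$.

\subsection{Why encoding individual clips is not enough}

An encoder that reads finitely many frames at prescribed times has finite range. If it is continuous along a trajectory, it is constant there. So individual states cannot be recovered exactly from such clips, however large the training set is. Equal spacing creates a second obstacle. Wheels turning at frequencies $\nu$ and $\nu+1/\Delta$ give identical frames at spacing $\Delta$, although their flows are not conjugate.

We therefore proceed in two stages. We first determine what the continuous-time video contains. We then recover the set of these videos from the statistics of many clips, without estimating the state of any one clip.

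\subsection{Quantifying the information in flip times}

\begin{theorem}\label{thm:generic}
Under Assumption~\ref{ass}, the field \eqref{eq:change} almost surely has the following properties.
\begin{itemize}
\item[(a)] If two distinct states have contacts at the same $2D$ times, then they lie on one closed orbit, and these times are congruent modulo its period.
\item[(b)] If a state has contacts at $2D$ times whose differences are integer multiples of one number, then all these contacts occur at the same point of $\Sigma$.
\item[(c)] At every $z\in\Zv$, the differentials of the positive clean flip times span the cotangent space.
\end{itemize}
In particular, if $V_z$ has $2D$ flips in an open interval and $V_{z'}=V_z$ almost everywhere on it, then $z'=z$. The number $2D$ cannot be lowered in this last statement.
\end{theorem}

We call $(f,X)$ \emph{flip-observable} if it satisfies Assumption~\ref{ass}(i) and (a)--(c). The remaining theorems hold for every such pair.

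Consider encoders made of temporal filters $W\in C_c^\infty((0,T);\R^k)$ and a head $H\in C_c^\infty(\R^k;\R^n)$. With $\langle W,U\rangle=\int_0^TW(s)U(s)\,ds$, define
\[
\cE(U)=H(\langle W,U\rangle),\qquad \dot\cE(U)=-DH(\langle W,U\rangle)\,\langle W',U\rangle .
\]
For any bounded measurable signal $U$ on $\R$, the latent state $Z(t)=\cE(U(t+\cdot))$ is smooth, and $\dot Z(t)=\dot\cE(U(t+\cdot))$.

\begin{theorem}\label{thm:encoder}
Let $(f,X)$ be flip-observable and let $K\subset\Zv$ be compact. Extend $f$ from a neighborhood of $K$ in $\cZ$ to a smooth compactly supported field on $\R^n$. There are $T$, $W$, $H$ and $C$ such that, for all $z\in K$ and all measurable $U:[0,T]\to[0,1]$,
\begin{equation}\label{eq:stable}
\norm{\cE(U)-z}+\bigl\lVert\dot\cE(U)-f(\cE(U))\bigr\rVert\le C\norm{U-V_z}_{L^1[0,T]}.
\end{equation}
\end{theorem}

Taking $U=V_z$ shows that the three goals can be met exactly: the latent state solves \eqref{eq:ode}, and $X$ is a lossless decoder. The smoothness that \citet{zhu2025} ask of spatial filters is here asked of temporal filters, and no limit in $\delta$ remains. If $U$ is obtained by holding noiseless frames taken at spacing $\Delta$, it differs from $V_z$ only near the boundedly many contacts (Lemma~\ref{lem:near}). The error in \eqref{eq:stable} is then $\mathcal O(\Delta)$.

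\subsection{Method to learn the dynamics from slow frames}

We now drop access to the continuous-time video. Let $K$ be a compact invariant set, such as an attractor or an energy level.

\begin{assumption}\label{ass2}
Every trajectory in $K$ passes through at least two distinct clean points. Initial states are drawn from a probability measure $\mu$ on $K$ with $\mu(B(z,r))\ge c\,r^q$ for some $c,q>0$, all $z\in K$ and all $r\le1$.
\end{assumption}

The first condition says that the camera sees motion on every trajectory. The second holds with $q=D$ when $K=\cZ$ and $\mu$ has a density bounded below.

\textbf{Data}. Put $m=2D$, and fix a minimum spacing $G>0$, which may be arbitrarily large. A clip consists of times $\theta=(\theta_1,\dots,\theta_{m+1})$ and readings $Y_1,\dots,Y_{m+1}\in[0,1]$. The hidden state $z\sim\mu$ is independent of $\theta$. Given $(z,\theta)$, the readings are independent with means $V_z(\theta_i)$. The times have a known density $\pi$, bounded below by a positive constant on
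\[
\Theta_R=\{\theta\in[0,R]^{m+1}:\ \theta_1\ge G,\ \theta_{i+1}-\theta_i\ge G\text{ for all }i\}.
\]
A binary pixel misread with probability $p<1/2$ corresponds to $\mathcal A=\{p,1-p\}$.

Any amount of recorded jitter produces such data. Suppose the gaps between frames are independent, with a common continuous density that is positive on $(\Delta-\eta,\Delta+\eta)$. A sum of $k$ gaps has a positive density on $(k(\Delta-\eta),k(\Delta+\eta))$, and these intervals cover a half-line $[G,\infty)$. Keep each frame with probability $1/2$. The first $m+1$ kept times then have a density bounded below on every $\Theta_R$.

\textbf{Estimator}. The target is the compact set
\[
\cV=\{V_z|_{[0,T]}:z\in K\}\subset L^1[0,T].
\]
The estimator uses a bandwidth $\varepsilon$ and four constants $p_0,T_1,\kappa,c_1>0$. Let $\mathcal L\subset\R^m$ be the closed set of increasing tuples whose gaps are all integer multiples of a single number $p\ge p_0$. Using the maximum norm on $\R^m$, set
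\[
\mathcal T=\bigl\{t\in\tfrac\varepsilon2\Z^m:\ t_1\ge G+1,\ \ t_{i+1}-t_i\ge G+2,\ \ t_m\le T_1,\ \ \dist(t,\mathcal L)\ge\kappa\bigr\}.
\]
Put $T_2=T_1+G+1$ and $R=T_2+T$. Divide $[T_2,R]$ into cells $I$ of length between $\varepsilon/2$ and $\varepsilon$. Let $h_\varepsilon(u)=\varepsilon^{-1}\operatorname{sign}(u)\mathbf 1_{|u|<\varepsilon}$. Given $N$ independent clips $(\theta^j,Y^j)$, compute for each $t\in\mathcal T$
\begin{equation}\label{eq:est}
\begin{gathered}
w^j_t=\frac1{\pi(\theta^j)}\prod_{i=1}^mh_\varepsilon(\theta^j_i-t_i)\,Y^j_i,\\
\hat A(t)=\frac1N\sum_{j=1}^Nw_t^j\,\frac{\mathbf 1_{[T_2,R]}(\theta^j_{m+1})}{T},\qquad
\hat B(t,I)=\frac1N\sum_{j=1}^Nw^j_t\,Y^j_{m+1}\frac{\mathbf 1_I(\theta^j_{m+1})}{|I|}.
\end{gathered}
\end{equation}
Accept $t$ if $|\hat A(t)|\ge c_1\varepsilon^q$. For an accepted $t$ and $T_2+s\in I$, let $\hat V_t(s)$ be the element of $\mathcal A$ nearest to $\hat B(t,I)/\hat A(t)$. The output is $\hat\cV=\{\hat V_t:t\text{ accepted}\}$. For fixed $D$, the running time is polynomial in $N$ and $1/\varepsilon$.

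We can now state the main theorem. Here $d_H$ denotes Hausdorff distance.

\begin{theorem}\label{thm:learn}
Let $(f,X)$ be flip-observable, let Assumption~\ref{ass2} hold, and let $G,T>0$. Choose, in this order, $p_0$ small, $T_1$ large, $\kappa$ small and $c_1$ small. There are $C,\gamma,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\alpha\in(0,1)$ and
\[
N\ge C\,\varepsilon^{-(2q+2D+1)}\log\frac1{\alpha\varepsilon},
\]
the estimator satisfies $d_H(\hat\cV,\cV)\le C\varepsilon^\gamma$ in $L^1[0,T]$ with probability at least $1-\alpha$.
\end{theorem}

The constants may depend on the system, $\mu$, $\pi$, $G$, $T$ and the four tuning constants, but not on $\varepsilon$, $\alpha$ or $N$. The error thus decays as a power of $N$, while the resolution, the minimum spacing and the number of frames per clip stay fixed.

Learning $\cV$ is enough to learn the dynamics. By a \emph{latent model} we mean any flow $\psi_t$ on a set $K'$, together with a decoder $\mathcal D:K'\to[0,1]$ whose videos $V'_y(s)=\mathcal D(\psi_sy)$ are measurable. Let $\cV'$ be the set of their restrictions to $[0,T]$.

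\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:learn}, the following hold for all large $T$.
\begin{itemize}
\item[(a)] On the event of Theorem~\ref{thm:learn}, every latent model with $d_H(\cV',\hat\cV)\le\eta$ admits a map $h:K'\to\R^n$ such that
\[
d_H(h(K'),K)+\sup_{y,t}\Bigl\lVert\tfrac d{dt}h(\psi_ty)-f(h(\psi_ty))\Bigr\rVert\le C(\eta+\varepsilon^\gamma).
\]
The constant does not depend on the model. The true system is such a model with $\eta=C\varepsilon^\gamma$.
\item[(b)] Let two systems of dimension $D$ satisfy these hypotheses, with the same $\pi$, bounded below on every $\Theta_R$. If their clips $(\theta,Y)$ have the same law, then their flows on the two invariant sets are conjugate. If each trajectory has only finitely many flips that are not clean, the conjugacy and its inverse are locally restrictions of analytic maps.
\end{itemize}
\end{corollary}

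\subsection{Equally spaced frames}

Without jitter, aliasing rules out global identification. For hyperbolic dynamics, however, the $\mathcal O(\Delta)$ uncertainty in the state leaves no local uncertainty in the flow.

\begin{theorem}\label{thm:regular}
Let $(f,X)$ be flip-observable, and let $K\subset\Zv$ be a compact, transitive, locally maximal hyperbolic set. There are $\Delta_0>0$ and a $C^1$ neighborhood $\mathcal U$ of $f$ with the following property. Let $f_1,f_2\in\mathcal U$ be smooth, let $K_1,K_2$ be the continuations of $K$, and let $0<\Delta\le\Delta_0$. Suppose that every finite sequence of noiseless frames at spacing $\Delta$ produced by $f_1$ on $K_1$ is also produced by $f_2$ on $K_2$. Then the two flows on $K_1$ and $K_2$ are conjugate.
\end{theorem}

\section{Summary}

Quantization destroys the continuity of individual frames, but generically it does not destroy the continuous dynamics. Flip times serve as coordinates, smooth temporal filters turn them into exact latent trajectories, and correlations of $2D+1$ jittered frames reveal them at a polynomial cost in data.

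The results have limits. They hold for almost every time change, so they do not certify a particular prescribed system. The set $K$ contains no equilibria, near which a fixed camera typically sees no motion. The exponent $\gamma$ comes from \L ojasiewicz inequalities and is not explicit. We do not analyze gradient-based training. Finally, local identifiability from equally spaced frames remains open for non-hyperbolic dynamics.

\appendix
\section{Appendix}

\subsection{Preliminaries on subanalytic scenes}

Bounded subanalytic sets are stable under finite unions, intersections, differences, closures and projections. We use three further facts \citep{bm1988}.
\begin{itemize}
\item[(S1)] The fibers of a bounded subanalytic set under a coordinate projection have a bounded number of connected components.
\item[(S2)] A subanalytic set is a locally finite union of analytic submanifolds.
\item[(S3)] (\L ojasiewicz.) Let $u,v$ be continuous subanalytic functions on a compact subanalytic set, with $u=0$ wherever $v=0$. Then $|u|\le C|v|^\gamma$ for some $C$ and some $\gamma\in(0,1]$.
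\end{itemize}
Two nearby points of a compact subset of $\cZ$ are joined in $\cZ$ by a path of length comparable to their distance. Since $X$ is locally constant off $\Sigma$, on each compact set we have
\begin{equation}\label{eq:path}
X(y)\ne X(y')\quad\Longrightarrow\quad\dist(y,\Sigma)\le C\norm{y-y'}.
\end{equation}

\begin{lemma}\label{lem:near}
Suppose Assumption~\ref{ass}(i) holds. Let $B\subset\cZ$ be compact and $R>0$. The number of contacts in $[0,R]$ is bounded over $z\in B$. There are $C,\gamma_0>0$ such that
\[
\bigl|\{s\in[0,R]:\dist(\varphi_sz,\Sigma)\le r\}\bigr|\le Cr^{\gamma_0}\qquad(z\in B,\ 0\le r\le1).
\]
Moreover, $z\mapsto V_z$ is continuous into $L^1[0,R]$.
\end{lemma}

\begin{proof}
Enlarge $B$ to the intersection of $\cZ$ with a closed ball. By (S1), the displayed set of times has a bounded number of components, uniformly in $(z,r)$. For $r=0$ these components are points, by Assumption~\ref{ass}(i). The function
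\[
v(z,s,s')=\max_{s\le u\le s'}\dist(\varphi_uz,\Sigma),\qquad z\in B,\quad 0\le s\le s'\le R,
\]
is continuous and subanalytic, and vanishes only if $s=s'$. By (S3), $s'-s\le Cv^{\gamma_0}$, which bounds the length of each component. Continuity follows from this bound and \eqref{eq:path}.
\end{proof}

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{ass}(i), $\Sigma$ is contained in a countable union of analytic hypersurfaces $S_j$ transversal to $f_0$.
\end{lemma}

\begin{proof}
By (S2), $\Sigma$ is a countable union of sets $\{g_1=\dots=g_k=0\}$, where the $g_i$ are analytic on an open set. Let $z$ lie in one of them, and write $L$ for differentiation along $f_0$. If $L^lg_i(z)=0$ for all $l$ and $i$, analyticity keeps the trajectory of $z$ in $\Sigma$ for a time interval, which is excluded. Hence $z\in\{L^{l-1}g_i=0,\ L^lg_i\neq0\}$ for some $i$ and some $l\ge1$. Each of these countably many sets is a transversal hypersurface.
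\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\Phi_s$ be the flow of $f_0$, and let $m=2D$. We have
\[
\varphi_tz=\Phi_sz\qquad\text{when}\qquad t=\int_0^sa(\Phi_uz)\,du .
\]
Thus the contact points on an orbit do not depend on $a$, and the times between them are linear in $a$.

\begin{lemma}\label{lem:sard}
Let $P$ be a second countable manifold of dimension $k<r$. For $y\in P$, let $\Lambda_y:C^\infty(\cZ)\to\R^r$ be linear. Suppose that $\Lambda_y(b)$ is $C^1$ in $y$, and is jointly continuous in $(y,b)$ for $C^1$ convergence of $b$ on compact sets. Then, almost surely, there is no $y$ for which $\Lambda_y$ is onto and $\Lambda_y(a)=0$.
\end{lemma}

\begin{proof}
The span of the $e_l$ is dense for this convergence. If $\Lambda_{y_0}$ is onto, some $r$ of the vectors $\Lambda_{y_0}(e_l)$ therefore form a basis, and this persists for $y$ in a neighborhood $O$ of $y_0$. Condition on all other coefficients in \eqref{eq:change}. The equation $\Lambda_y(a)=0$ expresses the $r$ remaining coefficients as a $C^1$ function of $y\in O$. The image of this function is Lebesgue null because $k<r$. The event in question is $\sigma$-compact, so Fubini's theorem shows that it has probability zero. Countably many sets $O$ cover all $y$ for which $\Lambda_y$ is onto.
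\end{proof}

For each choice of $m$ hypersurfaces from Lemma~\ref{lem:cover}, let
\[
M=\{(z,s):\ 0=s_1<\dots<s_m,\ \ \Phi_{s_i}z\in S_{j_i}\text{ for all }i\}.
\]
By transversality, $M$ is a manifold of dimension $D-1$, locally parametrized by $z\in S_{j_1}$. Once the first contact is shifted to time zero, every $m$-tuple of contacts belongs to one of these countably many manifolds. Its gaps are
\[
\Gamma_i(z,s;a)=\int_{s_i}^{s_{i+1}}a(\Phi_uz)\,du,\qquad i=1,\dots,m-1 .
\]
There are no equilibria in $\Sigma$. If $z\in\Sigma$ is not on a closed orbit, the arc $\Phi_{[0,s_m]}z$ is therefore embedded. A bump function near an interior point of its $i$-th subarc then changes $\Gamma_i$ alone. Each closed orbit meets $\Sigma$ in a finite set, so only countably many contact tuples $(z,s)$ lie on closed orbits.

\subsubsection{Property (a)}

Apply Lemma~\ref{lem:sard} on each product $M\times M'$, which has dimension $2D-2$, to
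\[
\Lambda(b)=\Gamma(z,s;b)-\Gamma(z',s';b)\in\R^{2D-1}.
\]
Apply it also, with $k=0$ and $r=1$, to every nonzero component of $\Lambda$ at each of the countably many pairs of tuples on closed orbits. Fix $a$ outside the resulting null set. Suppose that $z\ne z'$ have contacts at the same times $0=t_1<\dots<t_m$, so that $\Lambda(a)=0$.

\emph{Different orbits, not both closed.} Say the orbit of $z$ is not closed. The bumps above can be chosen to miss the compact arc of $z'$. Then $\Lambda$ is onto, a contradiction.

\emph{One orbit, not closed.} Say $z'=\Phi_uz$ with $u>0$. Put $d_i(b)=\int_{s_i}^{u+s_i'}b(\Phi_vz)\,dv$, so that $\Lambda_i=d_i-d_{i+1}$. Since $d_i(a)=d_1(a)>0$, we have $s_i<u+s'_i$ for all $i$. The intervals $[s_i,u+s_i']$ have distinct left endpoints, so their indicator functions are linearly independent. The arc containing them is embedded, so the functionals $d_i$ are linearly independent. Again $\Lambda$ is onto, a contradiction.

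\emph{Both orbits closed.} Here $\Lambda$ must vanish identically. For each $i$, the images of Lebesgue measure under $[0,s_i]\ni u\mapsto\Phi_uz$ and $[0,s'_i]\ni u\mapsto\Phi_uz'$ are then equal. Hence the orbits coincide and $s_i=s_i'$. Let $p$ be the period for $\Phi$. If $s_i\notin p\Z$, the first measure has a density equal to a constant plus the indicator of a proper arc starting at $z$. This density determines $z$, which contradicts $z\neq z'$. So all $s_i$ lie in $p\Z$, which proves (a).

Now suppose that $V_z$ has $2D$ flips in an open interval on which $V_{z'}=V_z$ almost everywhere. Choose $2D$ consecutive flips there. They are also flips of $z'$. If $z'\ne z$, then by (a) the function $V_z$ is periodic and two consecutive flips are a whole number of periods apart. This is impossible, since a periodic step function with a jump has at least two jumps per period.

\subsubsection{Property (b)}

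Fix integers $0<n_2<\dots<n_m$, and put $F_i(b)=\int_0^{s_i}b(\Phi_uz)\,du$. We must show that $(F_i(a))_{i\ge2}$ is not proportional to $(n_i)_{i\ge2}$ unless all the contact points coincide.

On orbits that are not closed, the map $(n_2F_i-n_iF_2)_{i=3}^m$ is onto $\R^{2D-2}$. Since $2D-2>D-1$, Lemma~\ref{lem:sard} applies.

On a closed orbit of period $p$, suppose that $s_i\notin p\Z$. Choose $j\ge2$ with $j\neq i$. The functional $n_jF_i-n_iF_j$ has a density along the orbit whose jump at $z$ is $n_j$ or $n_j-n_i$. It is therefore nonzero, and almost surely does not vanish at $a$. There are countably many cases in all, which proves (b).

\subsubsection{Property (c)}

Shift the first positive clean flip to time zero, so that $z$ lies on the hypersurface $\Sigma^\circ$ of clean points. The differential of this flip time has kernel $T_z\Sigma^\circ$. It suffices to show that the differentials of the subsequent gaps have no common nonzero null vector in $T_z\Sigma^\circ$.

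We first note that these differentials can be prescribed. Take a small flow box with coordinates $(u,w)\in\R\times\R^{D-1}$ around an interior point of the $i$-th subarc, meeting the whole arc only in $\{w=0\}$. Let $b=\chi(u)\chi_1(w)\ell(w)$, where $\chi,\chi_1$ are cutoffs with $\int\chi=1$ and $\chi_1(0)=1$, and $\ell$ is linear. The flow induces an isomorphism $v\mapsto w(v)$ from $T_z\Sigma^\circ$ to the $w$-space. We obtain
\begin{equation}\label{eq:bump}
\Gamma_j(z,s;b)=0,\qquad d\Gamma_j(\cdot\,;b)(v)=\delta_{ij}\,\ell(w(v)).
\end{equation}

Suppose that the orbit is not closed. Form $M$ with every hypersurface equal to $\Sigma^\circ$, and let $P$ be its unit tangent bundle, which has dimension $2D-3$. By \eqref{eq:bump}, the map $b\mapsto d\Gamma(\cdot\,;b)(v)\in\R^{2D-1}$ is onto. Lemma~\ref{lem:sard} gives the claim.

Suppose that the orbit is closed. There are countably many such $z$. Let $Q$ be the derivative at $z$ of the local return map on $\Sigma^\circ$, which does not depend on $a$. Let $\ell_a$ be the differential of the return time. By \eqref{eq:bump}, $\ell_a$ is a surjective linear function of $a$. Conditioning as in Lemma~\ref{lem:sard} shows that its law is absolutely continuous. The gaps between successive returns have differentials
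\[
\ell_a,\ \ell_aQ,\ \dots,\ \ell_aQ^{D-2}.
\]
Their determinant is a polynomial in $\ell_a$, which is not identically zero because $Q$ has distinct eigenvalues. So it is almost surely nonzero, which proves (c).

\subsubsection{Sharpness}

On $\R^D/\Z^D$, take a constant field with rationally independent entries and last entry $1$. Let $X=1$ when $z_D\in[0,1/2)$, and $X=0$ otherwise. Assumption~\ref{ass} holds for every time change of this field. For $y\in\{z_D=0\}$, let $\Gamma(y;a)\in\R^{2D-2}$ list the first $2D-2$ gaps. Note that $\Gamma(\cdot\,;1)$ is constant.

Choose $y_0,y_0'$ on different orbits. By \eqref{eq:bump}, there is a smooth $b$ such that $\Gamma(\cdot\,;b)$ vanishes at both points and has derivatives $(\mathrm{Id},0)^\top$ and $(0,\mathrm{Id})^\top$ there. For $a_0=1+\eta b$ with small $\eta>0$, the map
\[
(y,y')\mapsto\Gamma(y;a_0)-\Gamma(y';a_0)
\]
has a nondegenerate zero at $(y_0,y_0')$. This zero persists under $C^1$-small changes of $a_0$. Let $f_0$ be the constant field divided by an analytic approximation of $a_0$. For small $\sigma$, every field \eqref{eq:change} then has two distinct states whose videos agree on an open interval containing $2D-1$ flips. \qed

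\subsection{Proof of Theorem~\ref{thm:encoder}}

Let $K^+\subset\Zv$ be a compact neighborhood of $K$.

\emph{Local encoders.} Let $z\in K^+$. By (c), some positive clean flip times $\tau_1,\dots,\tau_D$ form a chart near $z$. Choose disjoint open intervals $J_i\ni\tau_i(z)$ whose closures lie in $(0,\infty)$ and contain no other contact of $z$. For $y$ near $z$, the only contact in $J_i$ is $\tau_i(y)$, where the video jumps from a value $c_i^-$ to a value $c_i^+\ne c_i^-$. Let $W_i$ be smooth, positive on $J_i$ and zero elsewhere. Then
\[
\langle W_i,V_y\rangle=c_i^-\int_{-\infty}^{\tau_i(y)}W_i+c_i^+\int_{\tau_i(y)}^\infty W_i .
\]
This is a smooth function of $\tau_i(y)$ with nonzero derivative. Hence $\Psi_z(y)=(\langle W_i,V_y\rangle)_{i\le D}$ is a chart near $z$. So there are a neighborhood $O_z$ and a map $H_z\in C_c^\infty(\R^D;\R^n)$ with $H_z(\Psi_z(y))=y$ on $O_z$. Select a finite cover $O_1,\dots,O_l$ of $K^+$, with maps $\Psi_j,H_j$ and Lebesgue number $\rho$.

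\emph{Global separation.} By Theorem~\ref{thm:generic}, distinct states of $K^+$ have videos that differ on a set of positive times of positive measure. Some filter in $C_c^\infty(0,\infty)$ therefore separates them. By Lemma~\ref{lem:near}, it also separates all nearby pairs. Finitely many filters thus separate all pairs in $K^+$ at distance at least $\rho$. Let $W$ consist of these filters and those of the $\Psi_j$, and let $(0,T)$ contain all their supports. The map $\Psi(y)=\langle W,V_y\rangle$ is continuous and injective on $K^+$, so it is a homeomorphism onto its image.

\emph{Gluing.} Choose open sets $O_j'\subset\R^k$ with $O'_j\cap\Psi(K^+)=\Psi(O_j\cap K^+)$. Choose $\chi_j\in C_c^\infty(O_j')$ with $\sum_j\chi_j=1$ on $\Psi(K^+)$. Put
\[
H(u)=\sum_j\chi_j(u)\,H_j(u^{(j)}),
\]
where $u^{(j)}$ denotes the coordinates belonging to $\Psi_j$. If $y\in K^+$ and $\chi_j(\Psi(y))\ne0$, then $y\in O_j$. Hence $\cE(V_y)=\sum_j\chi_j(\Psi(y))\,y=y$. The map $\Psi$ need not be smooth at grazing states, but its singularities enter only through weights whose sum is one.

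For $z\in K$ we have $\cE(V_z(t+\cdot))=\varphi_tz$ for small $|t|$, so $\dot\cE(V_z)=f(z)$. The maps $\cE$, $\dot\cE$ and $f\circ\cE$ are Lipschitz in the $L^1$ norm on signals with values in $[0,1]$. This gives \eqref{eq:stable}. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

\subsubsection{Choice of constants}

Let $B\supset K$ be the intersection of $\cZ$ with a closed ball. Closed orbits of period at most $1$ that meet $B$ lie in a fixed compact set, on which $f$ is Lipschitz. A closed orbit of an $L$-Lipschitz field has period at least $2\pi/L$ \citep{yorke1969}. We may therefore take $p_0$ below the period of every closed orbit that meets $B$.

Let $z\in K$. Its $\omega$-limit set contains a whole trajectory in $K$, and hence a clean point. So $z$ has clean flips at arbitrarily large times. In particular, $K\subset\Zv$. Choose clean flips $\tau_1<\dots<\tau_m$ of $z$ with
\begin{equation}\label{eq:sep}
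\tau_1>G+2,\qquad\tau_{i+1}-\tau_i>G+3,
\end{equation}
not all at the same point of $\Sigma$. The last condition is automatic unless the orbit is closed, and in that case Assumption~\ref{ass2} allows it. By property (b), $\tau\notin\mathcal L$.

There are open neighborhoods $O'\Subset O$ of $z$ and a number $\rho>0$ with the following properties. On $O$, these flips continue as bounded Lipschitz functions $\tau_i(y)$, with constant jumps $j_i\ne0$. They satisfy \eqref{eq:sep}, and $\dist(\tau(y),\mathcal L)$ is bounded below. No other contact of $y$ lies within $\rho$ of any $\tau_i(y)$.

Cover $K$ by finitely many of the sets $O'$. Take $T_1$ and $\kappa$ so that $\tau_m\le T_1-1$ and $\dist(\tau,\mathcal L)\ge2\kappa$ on all the corresponding sets $O$. The constant $c_1$ is fixed in the last step. Throughout, $\varepsilon$ is sufficiently small.

\subsubsection{Concentration}

Define
\[
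J(z,u)=\frac1\varepsilon\int_u^{u+\varepsilon}V_z-\frac1\varepsilon\int_{u-\varepsilon}^uV_z,\qquad w_t(z)=\prod_{i=1}^mJ(z,t_i).
\]
The summands in \eqref{eq:est} vanish unless $\theta^j\in\Theta_R$. By conditional independence of the readings, the means of $\hat A$ and $\hat B$ are
\begin{equation}\label{eq:means}
A(t)=\int w_t(z)\,d\mu(z),\qquad B(t,I)=\int w_t(z)\Bigl(\frac1{|I|}\int_IV_z\Bigr)d\mu(z).
\end{equation}
Each summand is bounded by $C\varepsilon^{-(m+1)}/\pi(\theta^j)$, so it is at most $C\varepsilon^{-(m+1)}$ in absolute value. Its expected absolute value is at most $\norm{h_\varepsilon}_{L^1}^m=2^m$. Its second moment is therefore at most $C\varepsilon^{-(m+1)}$.

Let $\beta\le1$ be the least distance between elements of $\mathcal A$, and let $\lambda=c_1\varepsilon^q$. By Bernstein's inequality, each estimate deviates from its mean by more than $\beta\lambda/8$ with probability at most $2\exp(-cN\varepsilon^{m+1+2q})$. There are $\mathcal O(\varepsilon^{-(m+1)})$ estimates. With the stated $N$, we have with probability at least $1-\alpha$
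\begin{equation}\label{eq:event}
|\hat A(t)-A(t)|\le\beta\lambda/8,\qquad|\hat B(t,I)-B(t,I)|\le\beta\lambda/8\qquad\text{for all }t,I .
\end{equation}
We work on this event.

\subsubsection{Every output is close to a true video}

For $t\in\mathcal T$, let $K_t$ be the set of states in $K$ that have a contact in each interval $[t_i-\varepsilon,t_i+\varepsilon]$. The weight $w_t$ vanishes on $K\setminus K_t$. We first show that $K_t$ is small.

On bounded sets, $\mathcal L$ is a finite union of polyhedral pieces. Hence
\[
\mathcal Q=\{(z,u)\in B\times[0,T_2]^m:\ u_{i+1}-u_i\ge G,\ \dist(u,\mathcal L)\ge\kappa/2,\ \varphi_{u_i}z\in\Sigma\text{ for all }i\}
\]
is compact and subanalytic. If $(z,u)$ and $(z',u)$ both lie in $\mathcal Q$, then $z=z'$. Otherwise property (a) and the choice of $p_0$ would put $u$ in $\mathcal L$. Applying (S3) on $\mathcal Q\times\mathcal Q$ gives $\norm{z-z'}\le C\norm{u-u'}^{\gamma_1}$. It follows that
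\begin{equation}\label{eq:diam}
\operatorname{diam}K_t\le C\varepsilon^{\gamma_1}\qquad(t\in\mathcal T).
\end{equation}

Let $t$ be accepted. By \eqref{eq:event}, $A(t)\ne0$, so $K_t$ is nonempty. Fix any $z\in K_t$. Let $s$ be a time in a cell $I$ with $\dist(\varphi_sz,\Sigma)>C'\varepsilon^{\gamma_1}$, and put $v=V_z(s)$. If $C'$ is large, then \eqref{eq:diam} and \eqref{eq:path} give $V_y(s')=v$ for all $y\in K_t$ and all $s'\in I$. By \eqref{eq:means},
\[
B(t,I)=v\,A(t).
\]
This identity is exact because the video is quantized. It is therefore unaffected by cancellation between positive and negative values of $w_t$. From \eqref{eq:event} and $|\hat A(t)|\ge\lambda$ we get $|\hat B(t,I)/\hat A(t)-v|\le\beta/4$, so rounding returns $v$.

By Lemma~\ref{lem:near}, the excluded times $s$ have measure at most $C\varepsilon^\gamma$, where $\gamma=\gamma_0\gamma_1$. Hence
\begin{equation}\label{eq:sound}
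\bigl\lVert\hat V_t-V_{\varphi_{T_2}z}\bigr\rVert_{L^1[0,T]}\le C\varepsilon^\gamma\qquad\text{for every accepted $t$ and every $z\in K_t$.}
\end{equation}

\subsubsection{Every true video is close to an output}

Let $z\in K$. It lies in one of the chosen sets $O'$. Take a grid point $t$ with $\norm{t-\tau(z)}_\infty\le\varepsilon/4$. Then $t\in\mathcal T$ and $z\in K_t$.

By \eqref{eq:diam}, we have $K_t\subset O$, and $|\tau_i(y)-t_i|<\rho/2$ for all $y\in K_t$. The only contact of such a state $y$ in $[t_i-\varepsilon,t_i+\varepsilon]$ is therefore $\tau_i(y)$. This gives
\[
w_t(y)=\prod_{i=1}^mj_i\Bigl(1-\frac{|\tau_i(y)-t_i|}\varepsilon\Bigr)\qquad(y\in K_t),
\]
where each factor in parentheses is nonnegative. So $w_t$ does not change sign on $K$. On $K\cap B(z,c\varepsilon)$, with $c$ small, we have $|\tau_i(y)-t_i|\le\varepsilon/2$ and hence $|w_t|\ge(\beta/2)^m$. Assumption~\ref{ass2} now yields $|A(t)|\ge c_0\varepsilon^q$, with $c_0>0$ independent of $z$, $\varepsilon$ and $c_1$.

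Take $c_1\le c_0/2$. Then $t$ is accepted, and \eqref{eq:sound} applies to $z$. Since $\varphi_{T_2}K=K$, every element of $\cV$ is within $C\varepsilon^\gamma$ of $\hat\cV$. Together with \eqref{eq:sound}, this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) We showed above that $K\subset\Zv$. Let $T$ be at least the window length in Theorem~\ref{thm:encoder}, and put $h(y)=\cE(V'_y)$. Then $\frac d{dt}h(\psi_ty)=\dot\cE(V'_{\psi_ty})$. Since $d_H(\cV',\cV)\le\eta+C\varepsilon^\gamma$, both bounds follow from \eqref{eq:stable}.

(b) Denote the second flow by $\psi_t$ and its invariant set by $K'$. Take the union of the two alphabets, the larger value of $q$, and values of $T,p_0,T_1,\kappa,c_1$ suitable for both systems. The same estimator, applied to data with the same law, converges in probability to both $\cV$ and $\cV'$. These sets are compact, so they are equal.

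By \eqref{eq:stable}, $h(y)=\cE(V_y')$ is the unique state in $K$ whose video equals that of $y$ in $L^1[0,T]$, and $t\mapsto h(\psi_ty)$ solves \eqref{eq:ode}. The map $h$ is continuous by Lemma~\ref{lem:near}. Exchanging the two systems gives its continuous inverse. Hence $h$ is a conjugacy, and $V_{h(y)}=V'_y$ almost everywhere on $\R$.

For the last claim, fix $y\in K'$. After flowing forward, we may assume that all positive flips of $y$ and of $h(y)$ are clean. By (c), some $D$ of their times form an analytic chart $\tau$ near $h(y)$. The same flips define an analytic map $\tau'$ near $y$. Equality of the videos gives $h=\tau^{-1}\circ\tau'$ on $K'$ near $y$. Flowing back preserves analyticity, and the same argument applies to $h^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

The set $K$ contains no equilibria, because $K\subset\Zv$. We use three standard facts about such hyperbolic sets; see \citet[Chapters 18--19]{kh1995} and \citet{fh2019}.
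\begin{itemize}
\item \emph{Structural stability.} If $f_i$ is $C^1$-close to $f$, there is a bi-H\"older homeomorphism $h_i:K\to K_i$ onto a hyperbolic set of $f_i$ that maps oriented orbits to oriented orbits. It is uniformly close to the identity.
\item \emph{Expansivity} in the sense of \citet{bw1972}. For each $r>0$ there is $\eta>0$ with the following property. Let $z,w\in K$, and let $\alpha:\R\to\R$ be continuous with $\alpha(0)=0$. If $\lVert\varphi_tz-\varphi_{\alpha(t)}w\rVert\le\eta$ for all $t$, then $w=\varphi_uz$ with $|u|\le r$.
\item \emph{Liv\v sic's theorem.} If a H\"older orbit equivalence between transitive, locally maximal hyperbolic sets preserves the period of every closed orbit, then the flows are conjugate.
\end{itemize}
Choose $r$ so that every closed orbit in $K$ has period greater than $2r$. Choose the corresponding $\eta$ smaller than $\min_{v\in K}\norm{\varphi_{2r}v-v}$. Let $\varphi^i_t$ be the flow of $f_i$, and take $\mathcal U$ so small that $\norm{h_i-\mathrm{id}}_\infty\le\eta/4$.

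\emph{Frames determine the state approximately.} Apply Theorem~\ref{thm:encoder} for $f$ on a compact neighborhood of $K$ in $\Zv$. For small $\mathcal U$ this neighborhood contains $K_1$ and $K_2$. Let $v\in K_i$, and let $U$ be obtained by holding the frames of the $f_i$-trajectory of $v$, taken at spacing $\Delta$ with any phase. For $s\in[0,T]$, the value $U(s)$ is that of $X$ at a point within some distance $\zeta$ of $\varphi_sv$. Here $\zeta\to0$ uniformly as $\mathcal U$ and $\Delta_0$ shrink. By \eqref{eq:path} and Lemma~\ref{lem:near}, $\norm{U-V_v}_{L^1[0,T]}\le C\zeta^{\gamma_0}$. By \eqref{eq:stable}, we can fix $\mathcal U$ and $\Delta_0$ so that
\begin{equation}\label{eq:track}
\norm{\cE(U)-v}\le\eta/4 .
\end{equation}

\emph{Frames determine the periods exactly.} Let $z\in K$ lie on a closed orbit of period $p$, and let $p_i$ be the period of the image orbit under $h_i$. For each $l$, the hypothesis provides $y_l\in K_2$ with the same frames as $h_1(z)$ at the times $k\Delta$, $|k|\le l$. Apply \eqref{eq:track} to both trajectories on each window within this range, and pass to a limit point $h_2(w)$ of $(y_l)$. This gives
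\[
\norm{\varphi^1_th_1(z)-\varphi_t^2h_2(w)}\le\eta/2\qquad\text{for all }t\in\R .
\]
Write $\varphi^1_th_1(z)=h_1(\varphi_{\alpha_1(t)}z)$ and $\varphi^2_th_2(w)=h_2(\varphi_{\alpha_2(t)}w)$, where the $\alpha_i$ are increasing homeomorphisms of $\R$ that fix $0$. Then
\[
\norm{\varphi_{\alpha_1(t)}z-\varphi_{\alpha_2(t)}w}\le\eta\qquad\text{for all }t\in\R .
\]
By expansivity, $w=\varphi_uz$ with $|u|\le r$. The continuous function $\alpha_2(t)+u-\alpha_1(t)$ starts in $[-r,r]$. By the choice of $\eta$ it never equals $\pm2r$, so it is bounded. Since $\alpha_i(t)/t\to p/p_i$ as $t\to\infty$, we conclude that $p_1=p_2$.

Thus $h_2\circ h_1^{-1}$ preserves the period of every closed orbit, and Liv\v sic's theorem completes the proof. \qed

\end{document}
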